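# The Cost of Replacing an Optimal Linear Policy with a Finite State Controller

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear policies generalize finite state controllers and can be much smaller. We determine how much smaller when the goal is exactly optimal discounted control. Fix the number of actions and the rank $f$. We show that a process of rank $k$ with an optimal policy of rank $f$ has an optimal deterministic controller with $O(k^{\lfloor (f-1)/2\rfloor})$ nodes. We construct two-action POMDPs that require this order, even of stochastic controllers. When $f$ is allowed to grow, with two actions and $k\ge 2f\ge 6$, the worst case is $(k/f)^{\Theta(f)}$ nodes.

## 1. Introduction

An agent that cannot see the state of its environment must keep some summary of the past. A common summary is the current node of a finite state controller (Sondik, 1978; Hansen, 1997). Controllers are easy to run and to evaluate, but they may need a great many nodes.

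Wiewiora (2005) proposed to describe a policy in the way that a predictive state representation (PSR) describes a process (Littman et al., 2001). A *linear policy* of rank $f$ keeps $f$ predictions about its own future actions. Coupling it to a process of rank $k$ gives a system of rank at most $kf$. A deterministic controller with $N$ nodes has rank at most $N$, so nothing is lost by counting rank instead of nodes. That paper does not determine how much can be gained.

Several lines of work bear on this question. Boularias and Chaib-draa (2009) compare predictive policies with controllers as parameterizations for policy gradient. Linear and quantum models can save an unbounded amount of memory in reproducing a given process or strategy (Jaeger, 2000; Elliott et al., 2022; Lumbreras et al., 2026). A controller, however, only has to earn as much as a linear policy, and need not imitate it. Kutay et al. (2026) bound the loss of small controllers from below, without reference to policy rank.

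The closest results come from automata theory. A deterministic policy of rank $f$ has at most $2^f$ prediction vectors, and exponential savings of this kind are familiar (Rivest & Schapire, 1994). Randomized linear policies can have infinitely many prediction vectors. Ambainis and Yakaryılmaz (2012) give promise problems that one rotating qubit solves exactly and that need arbitrarily large classical automata. In our terms, their example forces $\Omega(k)$ nodes at $f=3$. In the other direction, Restivo and Reutenauer (1984) show that a language is regular if both it and its complement are supports of rational series. This does not cover policies, where several actions may be possible at once. We know of no earlier upper bound on controller size in terms of $k$ and $f$.

Here we find the worst case for exactly optimal discounted control. With two actions and fixed $f\ge3$, it is

$$\Theta\big(k^{\lfloor (f-1)/2\rfloor}\big)\ \text{nodes}.$$

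The lower bound runs several rotations at once in a process that tracks only one of them. For long effective horizons, it extends to controllers that earn only a fixed fraction of the optimal reward. The upper bound shows that no other construction gives a larger exponent. Its main step is that the optimality of a policy state depends only on which of $kf^2$ chosen tests have probability zero. These zero patterns correspond to faces of a polytope of dimension at most $f-1$, and the exponent comes from the upper bound theorem for polytopes.

### 1.1. Processes and Policies

Actions and observations come from finite sets $\mathcal A$ and $\mathcal O$. They alternate, beginning with an action.

A process of rank at most $k$ has $k$ core tests. Their probabilities after a possible history $h$ form a vector $q(h)$. There are matrices $M_{ao}$ and a vector $m_\epsilon$ such that, after $h$, the actions $a_1,\dots,a_t$ produce $o_1,\dots,o_t$ with probability

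$$q(h)^\top M_{a_1o_1}\cdots M_{a_to_t}m_\epsilon .$$

The row $q(h)^\top M_{ao}$ is $q(hao)^\top$ times the probability of $o$, and it is zero if that probability is zero. A POMDP with $k$ hidden states has rank at most $k$ (Littman et al., 2001).

Let $\mathcal Q$ be the convex hull of the vectors $q(h)$. Each point of $\mathcal Q$ describes a mixture of processes, and its updates also lie in $\mathcal Q$.

For policies we follow Wiewiora (2005). A policy is defined on all observation sequences. An *a-test* is a word $w=o_1a_1\dots o_ta_t$, of length $|w|=t$. Its probability is the chance that the policy replies $a_1,\dots,a_t$ when shown $o_1,\dots,o_t$. The empty word is $\epsilon$.

A policy has rank at most $f$ if the probability of each a-test, after a history $h$ ending in an action, is a fixed linear function of the probabilities $b(h)\in[0,1]^f$ of $f$ core a-tests. Let $\mathcal B$ be the set of vectors $b(h)$, over all histories whose actions the policy takes with positive probability. There are matrices $R_{oa}$ and a vector $r_\epsilon$ such that $w$ has probability

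$$p_w(b)=b^\top R_wr_\epsilon,\qquad R_w=R_{o_1a_1}\cdots R_{o_ta_t}.$$

The entries of $b^\top R_w$ are the probabilities of $w$ followed by each core test. So, for $b\in\mathcal B$,

$$p_w(b)=0\iff b^\top R_w=0. \tag{1}$$

When $p_w(b)>0$, the updated state $b_w=R_w^\top b/p_w(b)$ lies in $\mathcal B$. We do not require core tests to be independent, for either processes or policies.

### 1.2. Rewards and Controllers

Taking action $a$ and observing $o$ earns a reward $\rho(a,o)$. Rewards are discounted by $\gamma\in(0,1)$. A policy is *optimal* if it maximizes the expected discounted reward from the empty history, among all policies.

A *deterministic controller* has finitely many nodes, one of which is initial. Each node has an action, and a successor for each observation. A *stochastic controller* may draw its initial node, its action given the node, and its successor given the node, action and observation. These rules do not change with time.

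**Definition 1** *$N(k,f)$ is the least $N$ with the following property: every discounted two-action process of rank at most $k$ that has an optimal policy of rank at most $f$ also has an optimal deterministic controller with at most $N$ nodes.*

The observation set, rewards and discount are unrestricted, so it is not evident that $N(k,f)$ is finite.

## 2. Optimal Pairs

Suppose that the process is in state $q\in\mathcal Q$, action $a$ is taken, and the policy continues from $b\in\mathcal B$. Call the expected discounted reward $V_a(q,b)$. Each finite-horizon truncation is bilinear in $(q,b)$. The truncations converge on $\mathcal Q\times\mathcal B$, and hence on the product of the spans. So there is a matrix $W_a$ with

$$V_a(q,b)=q^\top W_ab .$$

Let $V_a^*(q)$ be the best value of any policy that begins with $a$. It is a supremum of affine functions on $\mathcal Q$, so it is convex.

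We now fix a first action $a_0$. The definitions of this section and the next depend on it.

**Definition 2** *A pair $(q,b)\in\mathcal Q\times\mathcal B$ is optimal if $V_{a_0}(q,b)=V^*_{a_0}(q)$.*

For $w=o_1a_1\dots o_ta_t$, let

$$M_w=M_{a_0o_1}M_{a_1o_2}\cdots M_{a_{t-1}o_t},$$

and let $q_w$ be the state to which these steps take $q$. Define

$$U_w(q,b)=q^\top M_wW_{a_t}R_w^\top b,\qquad U_w^*(q)=(q^\top M_wm_\epsilon)\,V^*_{a_t}(q_w),$$

with $U_w^*(q)=0$ if $q^\top M_wm_\epsilon=0$. Thus $U_w(q,b)$ is the probability that $w$ occurs, times the value from then on. It is bilinear, while $U^*_w$ need not be linear.

For a nonempty word $x=woa$, the loss caused by its last action is

$$g_x(q)=\max_{a'}U^*_{woa'}(q)-U^*_x(q)\ \ge 0 .$$

We call $x$ a *mistake* for $q$ if $g_x(q)>0$. The loss that remains after $w$ is

$$L_w(q,b)=p_w(b)\,U^*_w(q)-U_w(q,b).$$

We use the standard decomposition of this loss into mistakes.

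**Lemma 1** *For $q\in\mathcal Q$ and $b\in\mathcal B$,*

$$L_w(q,b)=\sum_{x}\gamma^{|x|-|w|}\,p_x(b)\,g_x(q),$$

*where $x$ ranges over the proper extensions of $w$.*

**Proof:** Expand $U_w^*$ and $U_w$ by their Bellman equations. The immediate rewards cancel. Since $\sum_ap_{woa}(b)=p_w(b)$ for each $o$,

$$L_w=\gamma\sum_{o,a}\Big(p_{woa}\max_{a'}U^*_{woa'}-U_{woa}\Big)=\gamma\sum_{o,a}\big(p_{woa}\,g_{woa}+L_{woa}\big).$$

Now iterate. Each $L_x$ is at most a constant times $p_x(b)\,q^\top M_xm_\epsilon$, and these probabilities sum to one over the words of a given length. The remainder after $t$ steps is therefore $O(\gamma^t)$. $\square$

In particular, $(q,b)$ is optimal exactly when $b$ gives probability zero to every mistake for $q$. In that case $L_w(q,b)=0$ for all $w$.

### 2.1. Comparing Policy States

The losses are not linear in $q$, so we cannot count their dimensions directly. But if $(q,b)$ is optimal, then $b$ supplies a polynomial formula for the optimal value along every word that it can produce. We use this to measure the loss of a second state $c\in\mathcal B$.

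For $x=woa$, define the trilinear form

$$T_x(q,b,c)=p_x(c)\sum_{a'}U_{woa'}(q,b)\;-\;p_w(b)\,U_x(q,c).$$

If $(q,b)$ is optimal, Lemma 1 shows that the sum over $a'$ equals $p_w(b)\max_{a'}U^*_{woa'}(q)$. Therefore

$$T_x(q,b,c)=p_w(b)\,\big[\,p_x(c)\,g_x(q)+L_x(q,c)\,\big]\qquad\text{when $(q,b)$ is optimal.} \tag{2}$$

Also, by (1), $T_x(q,b,c)=0$ whenever $p_x(c)=0$.

The next lemma drives both of our upper bounds. Over a finite horizon one could prove it by looking at the last mistake. An infinite horizon may have no last mistake, so we look where a certain dimension is smallest.

**Lemma 2** *Let $Y\subseteq\mathcal Q\times\mathcal B\times\mathcal B$. Suppose that $(q,b)$ is optimal in every triple $(q,b,c)\in Y$, and that $(q,c)$ fails to be optimal in at least one. Then there is a nonempty word $x$ such that*

1. *$T_x$ vanishes on every triple of $Y$ with $p_x(b)>0$, and*
2. *$T_x$ does not vanish on all of $Y$.*

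**Proof:** For each word $w$, let

$$Y_w=\{(q,b,c)\in Y:\ p_w(b)>0,\ L_w(q,c)>0\},$$

$$S_w=\operatorname{span}\{b^\top R_w:\ (q,b,c)\in Y_w\}.$$

By assumption $Y_\epsilon$ is nonempty. By Lemma 1, $Y_x\subseteq Y_w$ whenever $x$ extends $w$. Among the words $v$ with $Y_v\ne\emptyset$, choose one that minimizes $\dim S_v$.

We claim that if $x$ extends $v$ and $Y_x\neq\emptyset$, then $p_x(b)>0$ for every triple of $Y_v$. Write $x=vu$. We have $S_x\subseteq S_vR_u$ and $\dim S_x\ge\dim S_v$, so multiplication by $R_u$ is injective on $S_v$. For a triple of $Y_v$, the vector $b^\top R_v$ is a nonzero element of $S_v$. Hence $b^\top R_x\ne0$, and (1) proves the claim.

Now take a triple $(q,b,c)\in Y_v$. By Lemma 1, some proper extension $z$ of $v$ is a mistake for $q$ and has $p_z(c)>0$. Since $(q,b)$ is optimal, $p_z(b)=0$. Let $x=woa$ be the shortest prefix of $z$ with $p_x(b)=0$. It extends $v$, because $p_v(b)>0$. The claim then forces $Y_x=\emptyset$.

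For this triple, $p_w(b)>0$, and $z$ equals or extends $x$. By (2) and Lemma 1, $T_x(q,b,c)>0$. This proves the second assertion.

For the first, take any $(q',b',c')\in Y$ with $p_x(b')>0$. Optimality of $(q',b')$ gives $g_x(q')=0$, and $Y_x=\emptyset$ gives $L_x(q',c')=0$. By (2), $T_x(q',b',c')=0$. $\square$

## 3. Critical Tests

An optimal policy state may have to avoid infinitely many mistakes, and the mistakes vary with $q$. Nevertheless, one short list of tests serves for all $q$.

**Theorem 1** *There is a set $J$ of at most $kf^2$ a-tests with the following property. Suppose that $(q,b)$ is optimal, and that $c\in\mathcal B$ gives probability zero to every test in $J$ to which $b$ gives probability zero. Then $(q,c)$ is optimal.*

**Proof:** For any set $J$, let $Y(J)$ consist of the triples $(q,b,c)$ that satisfy the two hypotheses. This set shrinks as $J$ grows. Start with $J=\emptyset$. While $Y(J)$ contains a triple in which $(q,c)$ is not optimal, apply Lemma 2 to $Y(J)$ and add the resulting word $x$ to $J$.

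The form $T_x$ vanishes on $Y(J\cup\{x\})$. If $p_x(b)>0$, this is the first assertion of Lemma 2. If $p_x(b)=0$, then $p_x(c)=0$, which also makes $T_x$ zero.

So at each step, all the forms chosen earlier vanish on $Y(J)$ and the new form does not. The chosen forms are therefore linearly independent. Trilinear forms on $\mathbb R^k\times\mathbb R^f\times\mathbb R^f$ make up a space of dimension $kf^2$, so there are at most $kf^2$ steps. $\square$

## 4. Covers and Controllers

We next select the policy states that will serve as nodes.

**Definition 3** *A cover for the action $a_0$ is a set $\mathcal C\subseteq\mathcal B$ such that, whenever $(q,b)$ is optimal, $(q,c)$ is optimal for some $c\in\mathcal C$.*

### 4.1. Counting Faces

The upper bound theorem (McMullen, 1970; Ziegler, 1995, Chapter 8) says that, among polytopes of dimension $e$ with $s$ facets, the polar of the cyclic polytope has the most faces of each dimension. For $e\ge1$, summing over dimensions bounds the number of nonempty faces by

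$$\sum_{i=0}^{e}2^i\binom{s-e-1+i^*}{i^*},\qquad i^*=\min(i,e-i). \tag{3}$$

Keiding (1997) used this theorem in a similar way to count equilibria of bimatrix games.

**Lemma 3** *Every action has a cover of size at most $2^f\binom{kf^2+2f}{\lfloor (f-1)/2\rfloor}$.*

**Proof:** Take $J$ from Theorem 1. The set $\mathcal B$ lies in the polytope

$$\{\,y\in[0,1]^f:\ y^\top r_\epsilon=1,\ \ y^\top R_xr_\epsilon\ge0\ \text{ for all }x\in J\,\}.$$

For each face whose relative interior meets $\mathcal B$, choose one point of $\mathcal B$ in that relative interior. Points in the relative interior of the same face make the same inequalities tight. By Theorem 1, the chosen points form a cover.

The polytope has dimension $e\le f-1$ and at most $kf^2+2f$ facets. If $e=0$, it has one nonempty face. Otherwise, each binomial coefficient in (3) is at most $\binom{kf^2+2f}{\lfloor (f-1)/2\rfloor}$, and the powers of two sum to less than $2^f$. $\square$

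### 4.2. Counting Components

Lemma 3 is wasteful when $f$ is comparable to $k$. For that range we count by degrees of varieties, as in Heintz (1983).

We use the following form of Bézout's theorem (Hartshorne, 1977, Theorem I.7.7). Let $Z$ be an irreducible complex projective variety of positive dimension, and take a hyperplane that does not contain it. Then the components of their intersection have smaller dimension, and their degrees sum to at most $\deg Z$.

**Lemma 4** *Every action has a cover of size at most $2^{f-1}\binom{k+f-2}{f-1}$.*

**Proof:** Since $q^\top m_\epsilon=b^\top r_\epsilon=1$, distinct pairs $(q,b)$ give distinct points of $\mathbb P^{k-1}\times\mathbb P^{f-1}$. Embed this product in projective space by the monomials of degree one in $q$ and degree two in $b$. Forms of that bidegree then define hyperplanes. The image has Hilbert polynomial $\binom{t+k-1}{k-1}\binom{2t+f-1}{f-1}$, so its degree is $2^{f-1}\binom{k+f-2}{f-1}$.

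Let $Z$ be an irreducible subvariety, and let $X$ be the set of optimal pairs in $Z$. We show by induction on $\dim Z$ that at most $\deg Z$ policy states suffice to meet Definition 3 for the pairs in $X$. The lemma is the case where $Z$ is the whole product.

We may assume that $X$ is nonempty. Let

$$Y=\{(q,b,c):\ (q,b)\in X,\ \ (q',c)\in X\text{ for some }q'\}.$$

If $(q,c)$ is optimal in every triple of $Y$, one policy state suffices. This includes the case $\dim Z=0$.

Otherwise, Lemma 2 gives a word $x$ and a triple $(q_1,b_1,c_1)\in Y$ on which $T_x\ne0$. In particular, $p_x(c_1)>0$. Consider

$$G(q,b)=p_x(b)\,T_x(q,b,c_1).$$

This form has bidegree $(1,2)$. It vanishes on $X$, by the first assertion of Lemma 2. Its first factor is nonzero at some point $(q',c_1)\in Z$, and its second factor is nonzero at $(q_1,b_1)\in Z$. Because $Z$ is irreducible, $G$ does not vanish on all of $Z$.

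Hence $X$ lies in a union of irreducible varieties of smaller dimension whose degrees sum to at most $\deg Z$. Apply the induction hypothesis to each of them. $\square$

### 4.3. Building the Controller

A cover provides a suitable policy state for each relevant $q$. A controller does not know $q$, so each of its transitions must work for every state that the process might be in. Convexity makes this possible.

**Theorem 2** *If a discounted process of rank at most $k$ has an optimal policy of rank at most $f$, then it has an optimal deterministic controller whose number of nodes is at most*

$$|\mathcal A|\cdot\min\left\{2^f\binom{kf^2+2f}{\lfloor (f-1)/2\rfloor},\ \ 2^{f-1}\binom{k+f-2}{f-1}\right\}.$$

**Proof:** For each action $a$, let $\mathcal C_a$ be the smaller of the covers from Lemmas 3 and 4. The nodes are the pairs $(a,c)$ with $c\in\mathcal C_a$. Node $(a,c)$ takes action $a$. We associate with it the set

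$$K(a,c)=\{q\in\mathcal Q:\ V_a(q,c)=V_a^*(q)\}.$$

This is the zero set of a nonnegative convex function, so it is convex.

To define the successor of $(a,c)$ on observation $o$, take the points of $K(a,c)$ at which $o$ has positive probability under $a$. Let $K'$ be the set of their updates. The update is a linear-fractional map with positive denominator, so $K'$ is convex. If $K'$ is empty, choose any successor.

Otherwise, choose $a'$ with $p_{oa'}(c)>0$, and put $c'=c_{oa'}$. For $q\in K(a,c)$, Lemma 1 with first action $a$ gives $g_{oa'}(q)=0$ and $L_{oa'}(q,c)=0$. Thus

$$V_{a'}(q',c')=V^*_{a'}(q')=\max_{a''}V^*_{a''}(q')\qquad\text{for all }q'\in K'. \tag{4}$$

Take $q^\circ$ in the relative interior of $K'$. By (4) and the definition of a cover, $q^\circ\in K(a',c'')$ for some $c''\in\mathcal C_{a'}$. The linear function

$$V_{a'}(\cdot,c')-V_{a'}(\cdot,c'')$$

is nonnegative on $K'$ and zero at $q^\circ$. It is therefore zero on all of $K'$, which gives $K'\subseteq K(a',c'')$. We make $(a',c'')$ the successor.

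Finally, let $a$ be a first action that the given optimal policy takes with positive probability. Then $a$ maximizes $V^*_a(q(\epsilon))$, and $(q(\epsilon),b(a))$ is an optimal pair for $a$. Start at a node $(a,c)$ with $q(\epsilon)\in K(a,c)$.

By induction, the state of the process always lies in the set associated with the current node. By (4), every action taken attains the maximum in the Bellman equation. The controller is therefore optimal. $\square$

The bound does not involve the observation set, the rewards or the discount. It can also be read as a lower bound on rank.

**Corollary 1** *Suppose that every optimal deterministic controller for a discounted process of rank $k$ has at least $N$ nodes. Then every optimal policy has rank at least $1+\log(N/|\mathcal A|)/\log(2k)$.*

**Proof:** Use the second bound of Theorem 2 and $\binom{k+f-2}{f-1}\le k^{f-1}$. $\square$

## 5. Examples

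We now show that the exponent in Theorem 2 is attained. The construction extends the rotation of Ambainis and Yakaryılmaz (2012) to $d$ counters. The process tracks one counter in secret, so it has about $dn$ states. The agent does not know which counter this is, and must be ready for all of them.

### 5.1. The Hidden Counter Domain

Fix $d\ge1$, a power of two $n\ge2$, and $\eta\in(0,1)$. The actions are $+1$ and $-1$. There are $dn+3$ hidden states: the counting states $(i,z)\in\{1,\dots,d\}\times\mathbb Z_n$, two answer states $\pm1$, and a terminal state. The process starts in $(i,0)$, with $i$ uniform.

- In state $(i,z)$ the action is ignored. With probability $1-\eta$, the process emits a uniformly random *tick* $j\in\{1,\dots,d\}$, and adds one to $z$ if $j=i$.
- With the remaining probability $\eta$, it emits *question* $i$. It then moves to answer state $+1$ if $z=0$, to $-1$ if $z=n/2$, and to a uniformly random answer state otherwise.
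- In answer state $\sigma$, it emits a symbol that reveals $\sigma$, pays $a\sigma$ for action $a$, and moves to the terminal state.
- The terminal state emits a blank forever.

All other rewards are zero.

Let $y\in\mathbb Z_n^d$ count the ticks of each kind modulo $n$. Define $\chi(0)=1$, $\chi(n/2)=-1$, and $\chi(z)=0$ otherwise. The ticks are independent of $i$. So the question is uniform given the ticks, and answering $a$ to question $i$ earns $a\chi(y_i)$ in expectation.

**Lemma 5** *The hidden counter domain has an optimal policy of rank at most $2d+1$.*

**Proof:** On question $i$, answer $a$ with probability

$$\tfrac12\big(1+a\cos(2\pi y_i/n)\big),$$

and then reset the stored vector $y$ to zero. At all other times play $+1$. This earns $|\chi(y_i)|$ in expectation on the question, which is the most possible.

Let $\phi(y)\in\mathbb R^{2d+1}$ list the constant $1$ and the numbers $\cos(2\pi y_i/n)$ and $\sin(2\pi y_i/n)$. A tick acts linearly on $\phi(y)$. The probability of an answer is linear in $\phi(y)$, and the state after an answer is fixed. Other observations leave $y$ unchanged.

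By induction on its length, every a-test has a probability that is linear in $\phi(y)$. These functions of $y$ span a space of dimension at most $2d+1$, and a basis chosen from among them is a set of core tests. $\square$

### 5.2. Controllers for the Domain

Consider a stochastic controller with $N$ nodes. Let $P_j$ be its node transition matrix on tick $j$, averaged over its action. While ticks arrive, the pair $(s,y)$ of node and counts is a Markov chain. The chain draws $j$ uniformly, moves $s$ by $P_j$, and adds one to $y_j$. Call its transition matrix $P$.

For a recurrent class $C$ of this chain, let $H\le\mathbb Z_n^d$ be the group of translations $(s,y)\mapsto(s,y+u)$ that preserve $C$. We say that $C$ *tracks* counter $i$ if $u_i=0$ for every $u\in H$.

**Lemma 6** *A recurrent class tracks at most $\lfloor\log_nN\rfloor$ counters. If it does not track counter $i$, then the class and its stationary distribution are invariant under a translation $u$ with $u_i=n/2$.*

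**Proof:** Translations commute with $P$, so they permute the recurrent classes. If $(s,y)$ and $(s,y')$ both lie in $C$, then the translate of $C$ by $y'-y$ meets $C$, and so equals it. Thus each node occurs in $C$ with at most one coset of $H$.

Every $y$ occurs in $C$, since every tick is always possible. Hence $N$ is at least the index of $H$. If $\tau$ counters are tracked, this index is at least $n^\tau$.

If counter $i$ is not tracked, some $u\in H$ has $u_i\ne0$. Because $n$ is a power of two, a multiple of $u$ has $i$th coordinate $n/2$. The stationary distribution of $C$ is unique, so every element of $H$ preserves it. $\square$

**Theorem 3** *In the hidden counter domain, the following hold for stochastic controllers.*

1. *For all $\gamma,\eta\in(0,1)$, every optimal controller has at least $n^d$ nodes.*
2. *For every $\delta>0$ there is $\lambda_0<1$, depending on $d$, $n$ and $\delta$, with the following property. If $\gamma(1-\eta)\ge\lambda_0$, then a controller with $N$ nodes earns at most a fraction $\lfloor\log_nN\rfloor/d+\delta$ of the optimal value.*

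**Proof:** Put $\lambda=\gamma(1-\eta)$. Let $\nu_0$ be the initial distribution of $(s,y)$, and let

$$\nu=(1-\lambda)\sum_{t\ge0}\lambda^t\,\nu_0P^t.$$

Let $\theta(s,i)\in[-1,1]$ be the expected answer when question $i$ arrives at node $s$. Up to the common factor $\gamma\eta/(1-\lambda)$, the controller's value and the optimal value are

$$\frac1d\sum_{i}\sum_{s,y}\nu(s,y)\,\theta(s,i)\,\chi(y_i)\qquad\text{and}\qquad\frac1d\sum_{i}\sum_{s,y}\nu(s,y)\,|\chi(y_i)|. \tag{5}$$

For the first assertion, equality in (5) requires $\theta(s,i)=\chi(y_i)$ whenever $(s,y)$ is reachable and $\chi(y_i)\neq0$. Take a reachable recurrent class $C$. If $N<n^d$, it fails to track some counter $i$. The class contains a point $(s,y)$ with $y_i=0$. By Lemma 6, it also contains a point $(s,y')$ with $y'_i=n/2$. Then $\theta(s,i)$ would have to be both $1$ and $-1$.

The second assertion is trivial for $N\ge n^d$, so it is enough to prove it for each fixed $N<n^d$. Suppose that it fails along a sequence of controllers with $\lambda\to1$. Pass to a subsequence on which the matrices $P_j$, the answers $\theta$ and the distributions $\nu$ converge. Since

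$$\nu-\lambda\nu P=(1-\lambda)\nu_0,$$

the limit of $\nu$ is stationary for the limiting chain. It is therefore a mixture of the stationary distributions of that chain's recurrent classes.

Under each of these distributions $y$ is uniform, because $y$ alone performs an irreducible random walk on $\mathbb Z_n^d$. So the second expression in (5) tends to $2/n$.

Now evaluate the inner sum of the first expression under the stationary distribution of one class. A tracked counter contributes at most $2/n$. An untracked counter contributes zero, by Lemma 6 and the identity $\chi(z+n/2)=-\chi(z)$. The limit of the ratio of the two expressions is thus at most $\lfloor\log_nN\rfloor/d$, a contradiction. $\square$

The second assertion is essentially exact. Storing $j$ of the counts takes $n^j+1$ nodes, and earns a fraction of the optimum that tends to $j/d$ as $\lambda\to1$.

### 5.3. The Worst Case

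**Theorem 4** *For each fixed $f\ge3$,*

$$N(k,f)=\Theta\big(k^{\lfloor (f-1)/2\rfloor}\big)\qquad\text{as }k\to\infty.$$

*Moreover, for all $f\ge3$ and $k\ge2f$,*

$$(k/f)^{f/8}\ \le\ N(k,f)\ \le\ (9k/f)^{f}.$$

*Both statements remain true if Definition 1 allows stochastic controllers.*

**Proof:** Assume $k\ge2f$. Put $d=\lfloor(f-1)/2\rfloor$, and let $n$ be the largest power of two with $dn+3\le k$. Then $n\ge2$ and $n>(k-3)/(2d)$. Lemma 5 and Theorem 3 give

$$N(k,f)\ \ge\ n^d\ >\ \Big(\frac{k-3}{2d}\Big)^{d},$$

even for stochastic controllers. For fixed $f$, the first bound of Theorem 2 is $O(k^d)$. This proves the first statement.

For the second, $n\ge\max\{2,\ k/(2f)\}\ge\sqrt{k/f}$ and $d\ge f/4$, which gives the lower bound. The second bound of Theorem 2 gives

$$N(k,f)\le2^f\binom{k+f}{f}\le\Big(\frac{2\mathrm e\,(k+f)}{f}\Big)^f\le(9k/f)^f.\qquad\square$$

## 6. Conclusion

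For exactly optimal discounted control with two actions, a linear policy of fixed rank $f\ge3$ can do the work of order $k^{\lfloor(f-1)/2\rfloor}$ controller nodes, and no more. Each two added dimensions of policy state are worth one factor of $k$. Independent rotations attain this rate, and the face numbers of polytopes prevent anything better.

The growth with $k$ depends on randomizing among equally good actions, since a deterministic policy has at most $2^f$ states. In the hidden counter domain, this randomization lets the policy use a cosine in place of a table of $n$ answers.

Some questions remain. Our upper bounds assume discounting and exact optimality, and they do not apply to linear policies that are only nearly optimal. The constants in the first part of Theorem 4 depend on $f$. Finally, when $k$ is fixed and $f$ grows, Theorem 2 gives $N(k,f)\le 2^ff^{O(1)}$, and we do not know whether a polynomial in $f$ would suffice.

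## References

Ambainis, A., & Yakaryılmaz, A. (2012). Superiority of exact quantum automata for promise problems. *Information Processing Letters, 112.*

Boularias, A., & Chaib-draa, B. (2009). Predictive representations for policy gradient in POMDPs. *Twenty-sixth International Conference on Machine Learning.*

Elliott, T. J., Gu, M., Garner, A. J. P., & Thompson, J. (2022). Quantum adaptive agents with efficient long-term memories. *Physical Review X, 12.*

Hansen, E. (1997). An improved policy iteration algorithm for partially observable MDPs. *Advances in Neural Information Processing Systems.*

Hartshorne, R. (1977). *Algebraic geometry.* Springer.

Heintz, J. (1983). Definability and fast quantifier elimination in algebraically closed fields. *Theoretical Computer Science, 24.*

Jaeger, H. (2000). Observable operator models for discrete stochastic time series. *Neural Computation, 12.*

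Keiding, H. (1997). On the maximal number of Nash equilibria in an $n\times n$ bimatrix game. *Games and Economic Behavior, 21.*

Kutay, E., Eryilmaz, A., & Shroff, N. (2026). Finite-memory control of POMDPs: Fundamental limits and efficient design. arXiv:2611.03414.

Littman, M., Sutton, R., & Singh, S. (2001). Predictive representations of state. *Advances in Neural Information Processing Systems.*

Lumbreras, J., Ma, H., Thompson, J., & Gu, M. (2026). An irreducible quantum advantage in aligning world models with reality. arXiv:2608.19779.

McMullen, P. (1970). The maximum numbers of faces of a convex polytope. *Mathematika, 17.*

Restivo, A., & Reutenauer, C. (1984). On cancellation properties of languages which are supports of rational power series. *Journal of Computer and System Sciences, 29.*

Rivest, R., & Schapire, R. (1994). Diversity-based inference of finite automata. *Journal of the ACM, 41.*

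Sondik, E. (1978). The optimal control of partially observable Markov processes over the infinite horizon: Discounted costs. *Operations Research, 26.*

Wiewiora, E. (2005). Learning predictive representations from a history. *Twenty-second International Conference on Machine Learning.*

Ziegler, G. (1995). *Lectures on polytopes.* Springer.
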